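# A rank formula with nearly optimal remainder for the translation kernel on a convex frequency band

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rigid image alignment relies on low-rank approximation of the translation kernel $e^{-\mathrm i\delta\cdot k}$. For shifts of at most $2W$ pixels, Rangan, Spivak, Andén and Barnett bounded its $\epsilon$-rank by $H=O((W+\log(1/\epsilon))^2)$. We replace this bound by a formula with a remainder. Let the shifts range over a bounded Lipschitz region and the frequencies over a convex body in $\mathbb R^d$. Let $c\ge1$ be the bandwidth parameter ($c=2\pi W$ for disks), let $L=\log(1/\epsilon)\ge1$, and put $m=c+L/\log(2+L/c)$. We prove that
$$H=c^d\Phi(L/c)+O\big(m^{d-1}\log m\,\log(2+c/L)\big),$$
where $\Phi$ is a Monge–Ampère mass and the constant depends only on the two regions. For disks, no main term of this form can have a uniform remainder $o(m^{d-1}\log m)$. If also $\epsilon\le c^{-1/2}$, the same formula gives the number of shifts needed to interpolate the kernel with pointwise error $\epsilon$.

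## 1. Introduction

Aligning two images requires their inner products over many shifts and rotations. The factorization of the translation kernel (FTK) of Rangan et al. [1] computes these from $H$ terms of the singular value decomposition of $e^{-\mathrm i\delta\cdot k}$, with $\delta$ and $k$ restricted to disks. Its cost is proportional to $H$, and Theorem 1 of [1] states that $H=O((c+L)^2)$, in the notation of the abstract.

Here we determine $H$ up to a remainder of lower order, at every bandwidth and accuracy. The squared singular values are proportional to the eigenvalues of a space and frequency limiting operator, so we first review what is known about those.

**Fixed accuracy.** For fixed $\epsilon$ and $c\to\infty$, Landau [2] showed that $H$ is asymptotic to a phase-space volume $\mathcal V_0$, which is $\pi^2W^2$ for disks. The second term has order $c^{d-1}\log c$ [3, 4].

**Uniform bounds.** For two intervals, Bonami and Karoui [5] found the small eigenvalues up to polynomial factors. For general regions, a line of work including [6, 7] led to the estimate of Azimifard, Hughes, Israel and Mayeli [8], which gives $H=\mathcal V_0+O(c^{d-1}L\log(2+c/L))$ for $L\lesssim c$. Kulikov and Dam Larsen [7] showed that $H\asymp m^d$ when $L/c$ is large. These two results need no convexity, but once $L$ is comparable to $c$ they give only the order of magnitude of $H$.

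**Pluripotential methods.** Monge–Ampère measures govern, to leading order, the widths of classes of holomorphic functions [9], Gram determinants and Bergman measures [10, 11], and exponentially small eigenvalues of Toeplitz operators on projective manifolds [12]. Power rates of convergence are known for Fekete points [13]. Our main term is the one these works suggest. The contribution of this paper is the remainder.

**Our approach.** We assume that one region is convex and the other Lipschitz, and obtain $H$ with relative error $O(m^{-1}\log^2m)$ for all $c,L\ge1$. In the remainder of [8], this replaces the factor $L$ by $\log c$. Table 1 compares the results.

| Result | Range | Information on $H$ |
|---|---|---|
| [1], two disks | all $c,L$ | $O((c+L)^2)$ |
| [8] | $L\lesssim c$ | $\mathcal V_0+O(c^{d-1}L\log(2+c/L))$ |
| [7] | $L/c$ large | $\asymp m^d$ |
| Theorem 1, one region convex | all $c,L\ge1$ | $c^d\Phi(L/c)+O(m^{d-1}\log m\log(2+c/L))$ |

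*Table 1. Estimates of the $\epsilon$-rank.*

The usual route to such a count differentiates an asymptotic formula for a determinant, and loses half of the accuracy in doing so. We instead express the logarithmic potential of a Bergman measure through a determinant on a complex hyperplane. That determinant has only $O(m^{d-1})$ factors, and each can be found up to a power of $m$.

Several ingredients are borrowed. The comparison of a Bergman measure with a determinant is modeled on the one-variable theory of orthogonal polynomials [14]. Directional Chebyshev constants and their convexity come from Zakharyuta [15] and Witt Nyström [16]. Deducing lower bounds from local upper bounds and a known total mass follows Berman [17]. Whitney decompositions were used for this problem in [7, 8], and we select interpolation nodes by the maximal-volume principle [18].

Section 2 defines the ranks and the main term. Section 3 splits a space of weighted polynomials into parts living near and away from the shift region. Section 4 proves the theorem and bounds the error in the inner products. Section 5 gives extensions, and Section 6 concludes.

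## 2. Problem setup and the extremal function

Let $\mathcal D\subset\mathbb R^d$ be the closure of a nonempty bounded open set with Lipschitz boundary. Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with nonempty interior. Unless stated otherwise, constants $C$ depend only on these regions. We use two consequences of the Lipschitz condition.

- **(D1)** Each $x\in\mathcal D$ is a vertex of a parallelepiped $x+A_x[0,1]^d\subset\mathcal D$ with $\|A_x\|,\|A_x^{-1}\|\le C$.
- **(D2)** For $0<t\le1$, the boundary $\partial\mathcal D$ is covered by $Ct^{1-d}$ balls of radius $t$.

Translating $\mathcal K$, or dilating the regions by reciprocal factors, changes neither the ranks nor the main term below. We therefore assume that $0\in\operatorname{int}\mathcal K$ and $\mathcal D\subset\{|x|\le1/8\}$.

### 2.1 Two notions of rank

For $c\ge1$, put $F_c(x,k)=e^{-\mathrm icx\cdot k}$ and
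$$T_cg(x)=c^{d/2}\int_{\mathcal K}F_c(x,k)g(k)\,dk .$$
Let $\Sigma_1\ge\Sigma_2\ge\cdots$ be the singular values of $T_c:L^2(\mathcal K)\to L^2(\mathcal D)$, and let $H(c,\epsilon)=\#\{j:\Sigma_j>\epsilon\}$. Two unit disks with $c=2\pi W$ give the singular values of the kernel in [1].

Let $P(c,\epsilon)$ be the least $N$ for which there are nodes $x_1,\dots,x_N\in\mathcal D$ and weights $|Y_j(x)|\le1$ such that
$$\Big|F_c(x,k)-\sum_{j=1}^NY_j(x)F_c(x_j,k)\Big|\le\epsilon\qquad(x\in\mathcal D,\ k\in\mathcal K).\tag{1}$$
Projecting each $F_c(x,\cdot)$ orthogonally onto the span of the $F_c(x_j,\cdot)$ gives
$$\sum_{j>P(c,\epsilon)}\Sigma_j^2\le\epsilon^2c^d|\mathcal D||\mathcal K|.\tag{2}$$

Suppose that every $F_c(x,\cdot)$ is within $\epsilon$, in the supremum norm, of an $N$-dimensional space $\mathcal G$ of bounded functions. Then
$$P(c,(N+1)\epsilon)\le N.\tag{3}$$
To see this, consider the compact set of pairs $(x,G)\in\mathcal D\times\mathcal G$ with $\|F_c(x,\cdot)-G\|_\infty\le\epsilon$. We may assume that its $G$'s span $\mathcal G$. Choose $N$ pairs $(x_j,G_j)$ maximizing $|\det(G_1,\dots,G_N)|$. By Cramer's rule, the $G$ of any pair equals $\sum Y_jG_j$ with $|Y_j|\le1$, and (3) follows.

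### 2.2 Tools from complex analysis

We write $z=x+\mathrm iy\in\mathbb C^d$, denote Lebesgue measure by $dV$, and abbreviate plurisubharmonic to psh. Put $dd^c=\frac{\mathrm i}\pi\partial\bar\partial$ and $\mathrm{MA}(u)=(dd^cu)^d/d!$. Let $\mathcal P_n$ be the polynomials of degree at most $n$, and let $\Omega=\{|z|\le3\}$.

The *Bergman measure* of a finite-dimensional subspace of $L^2(\mu)$ is $\beta=\kappa\mu$, where $\kappa=\sum|e_j|^2$ for any orthonormal basis $(e_j)$. Equivalently, $\kappa(z)$ is the maximum of $|f(z)|^2$ over unit vectors $f$.

We use the following known results.

- **(T1)** (Bedford–Taylor; Chern–Levine–Nirenberg; see [19].) If $u$ is continuous and psh and $B$ is a ball, there is a psh $\tilde u\ge u$ that equals $u$ off $B$ and has $\mathrm{MA}(\tilde u)=0$ in $B$. If $u_1,\dots,u_{d-1}$ are psh with oscillation at most $\nu$ on $B(z_0,2r)$, then
$$\int_{B(z_0,r)}dd^cu_1\wedge\dots\wedge dd^cu_{d-1}\wedge dd^c|z|^2\le C_dr^2\nu^{d-1}.$$
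- **(T2)** (Hörmander [20, Theorem 4.4.2].) If $u$ is psh on $\mathbb C^d$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form, then $\bar\partial v=\alpha$ has a solution with $\int|v|^2e^{-2u}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-2u}$, provided the right side is finite. The solution of least norm is linear in $\alpha$.
- **(T3)** (Ohsawa–Takegoshi, in the form of [21].) If $u$ is psh on $\mathbb C^r$ and $a>1$, each entire $f$ on $\{z_1=0\}$ has an entire extension $\tilde f$ with
$$\int_{\mathbb C^r}|\tilde f|^2e^{-2u}(1+|z_1|^2)^{-a}\le C_a\int_{z_1=0}|f|^2e^{-2u}.$$
For $r=1$ the last integral is the value at $0$.
- **(T4)** (A case of [11, Theorem B].) Let $\varphi$ be continuous and psh, with $\varphi=n\log|z|$ for $|z|\ge2$. Let $\beta_q$ be the Bergman measure of $\mathcal P_{qn}$ in $L^2(\Omega,e^{-2q\varphi}dV)$. Then $q^{-d}\beta_q\to\mathrm{MA}(\varphi)$ weakly as $q\to\infty$.

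### 2.3 The main term

Let $h(y)=\max_{k\in\mathcal K}k\cdot y\ge0$. For $L=\log(1/\epsilon)$ define
$$U(z)=\sup\{u(z):\ u\text{ psh},\ \ u\le L+ch(y)\text{ on }\mathbb C^d,\ \ u\le0\text{ on }\mathcal D\}.\tag{4}$$
Since $U/c$ depends only on $L/c$, we may define $\Phi$ by
$$\mathcal V(c,L):=\int_{\mathcal D}\mathrm{MA}(U)=c^d\,\Phi(L/c).\tag{5}$$
We also put
$$m=c+\frac L{\log(2+L/c)},\qquad\mathcal E=m^{d-1}\log m\,\log(2+c/L).$$

**Lemma 1.** *There is $\eta\in(0,1/8]$ such that the following hold for all $c,L\ge1$, with $\rho=\eta\min(1,L/c)$.*

*(a) We have $ch\le U\le L+ch$. Also $U=0$ on $\mathcal D$, $U\le Cm$ for $|z|\le9$, and $U\le L/2$ within distance $\rho$ of $\mathcal D$.*

*(b) $U$ is psh, and $|U(z)-U(z')|\le Cm|z-z'|^{1/2}$ for $|z-z'|\le1$.*

*(c) $\mathrm{MA}(U)$ is carried by $\mathcal D\cup\{x\in\mathbb R^d:\operatorname{dist}(x,\mathcal D)>\rho\}$.*

*(d) If $f(z)=\int_{\mathcal K}e^{-\mathrm icz\cdot k}d\sigma(k)$ for a finite complex measure $\sigma$, then*
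$$\sup_{\mathbb C^d}|f|e^{-U}\le\max\Big(\sup_{\mathcal D}|f|,\ \epsilon\sup_{\mathbb R^d}|f|\Big).$$

**Proof.** (a) The function $ch$ competes in (4), which gives the first two claims.

Let $g$ be the Green function of $\mathbb C\setminus[0,1]$ with pole at infinity, so that $\log|\zeta|\le g(\zeta)\le2|\zeta|^{1/2}$. Take a competitor $u$, a point $x\in\mathcal D$, and numbers $0<r\le1$ and $R\ge2$. The function $u(x+rA_x\zeta)$ is at most $0$ on $[0,1]^d$ and at most $L+CcrR$ on the polydisk of radius $R$. The maximum principle, applied in one variable at a time, gives on that polydisk
$$u(x+rA_x\zeta)\le\frac{L+CcrR}{\log R}\sum_{j=1}^dg(\zeta_j).$$
Taking $r=1$ and $R$ a large multiple of $2+L/c$, we obtain
$$U(z)\le Cm\operatorname{dist}(z,\mathcal D)^{1/2}\qquad(|z|\le9).\tag{6}$$
Taking $r=\min(1,L/c)$ and $R=2$, we obtain $U\le CL\eta^{1/2}\le L/2$ within distance $\eta r$ of $\mathcal D$, if $\eta$ is small.

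(b) If $u$ is a competitor and $|e|\le1$, then (6) and the Lipschitz continuity of $h$ show that $u(\cdot+e)-Cm|e|^{1/2}$ is also a competitor. This gives the estimate. A continuous supremum of psh functions is psh.

(c) Apply (T1) to $U$ on a closed ball contained either in $\{U<L\}\setminus\mathcal D$ or in $\mathbb C^d\setminus\mathbb R^d$. In the first case $\tilde U<L$ on the ball, by the maximum principle. In the second case, note that $h(\operatorname{Im}z)$ is harmonic on every half-plane $\{x+\zeta y:\operatorname{Im}\zeta>0\}$ with $x,y\in\mathbb R^d$. The maximum principle on these gives $\tilde U\le L+ch$. In both cases $\tilde U$ is a competitor, so $\tilde U=U$.

(d) The Phragmén–Lindelöf principle on the same half-planes gives $|f(z)|\le e^{ch(y)}\sup_{\mathbb R^d}|f|$. If $M$ is the stated maximum, then $\log(|f|/M)$ is a competitor. $\square$

## 3. Decomposition of weighted polynomials

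### 3.1 Convergence of Bergman measures

Our first lemma supplies a rate in (T4). It allows an arbitrary factor $\omega$ of polynomial size in the weight, which we will exploit in Section 3.3. In Lemmas 2 and 3, constants depend only on $d$.

**Lemma 2.** *Let $n\ge2$ and $\Lambda\ge\max(1,\log n)$. Let $\varphi$ be psh on $\mathbb C^d$, with $0\le\varphi\le n$ for $|z|\le2$ and $\varphi=n\log|z|$ for $|z|\ge2$. Suppose that on $\Omega$*
$$|\varphi(z)-\varphi(z')|\le e^\Lambda|z-z'|^{1/2},\qquad e^{-\Lambda}\le\omega\le e^\Lambda,\tag{7}$$
*where $\omega$ is measurable. Let $\beta$ be the Bergman measure of $\mathcal P_n$ for $\mu=\omega e^{-2\varphi}dV|_\Omega$. Then, for smooth $\chi$ supported in $|z|<1$,*
$$\Big|\int\chi\,d\beta-\int\chi\,\mathrm{MA}(\varphi)\Big|\le C\|\chi\|_{C^{2d+3}}\,n^{d-1}\Lambda .$$

**Proof.** For $p\in\mathcal P_n$ put $\|p\|_\varphi=\sup_{\mathbb C^d}|p|e^{-\varphi}$. By the maximum principle on lines through the origin, this supremum is attained in $|z|\le2$. The mean value inequality on balls of radius $e^{-2\Lambda}$ then gives
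$$e^{-C\Lambda}\|p\|_\varphi\le\|p\|_{L^2(\mu)}\le e^{C\Lambda}\|p\|_\varphi.\tag{8}$$
For every positive integer $q$, the hypotheses also hold for degree $qn$, weight $q\varphi$ and $\omega=1$, with $\Lambda+\log q$ in place of $\Lambda$.

*Step 1: potentials as determinants.* Fix $\ell(z)=\theta\cdot z-w$, where $\theta\in\mathbb C^d$ is a unit vector and $|w|\le4$. If $p\in\mathcal P_n$ has unit norm in $L^2(\mu)$, then $|p|^2\mu$ is a probability measure with density at most $e^{C\Lambda}$. Splitting at $|\ell|=e^{-C\Lambda}$ gives
$$\int\big|\log|\ell|\big|\,|p|^2d\mu\le C\Lambda.\tag{9}$$

Choose an orthonormal basis $(e_j)$ of $\mathcal P_{n-1}$ for which the $\ell e_j$ are also orthogonal. Then $f_j=\ell e_j/\|\ell e_j\|$ is an orthonormal basis of $\ell\mathcal P_{n-1}$. Jensen's inequality, applied to $\int|\ell|^2|e_j|^2d\mu$ and to $\int|\ell|^{-2}|f_j|^2d\mu$, gives
$$\int\log|\ell|\,|e_j|^2d\mu\le\log\|\ell e_j\|\le\int\log|\ell|\,|f_j|^2d\mu .$$
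Both subspaces have codimension $O(n^{d-1})$ in $\mathcal P_n$. Completing the two bases and using (9), we find
$$\int\log|\ell|\,d\beta=\sum_j\log\|\ell e_j\|+O(n^{d-1}\Lambda).\tag{10}$$

Choose coordinates $\zeta$ with $\zeta_1=\ell$, by a unitary map and a translation. This change has determinant of modulus one on $\mathcal P_n$. So the Gram determinant $G_n$ of the monomials $\zeta^\alpha$, $|\alpha|\le n$, does not depend on $\ell$.

Order the exponents lexicographically, so that those with $\alpha_1=0$ come first. Then $G_n$ is the product of the squared distances from each monomial to the span of the later ones. The factors with $\alpha_1\ge1$ multiply to $G_{n-1}\prod_j\|\ell e_j\|^2$.

To describe the other factors, let $\Delta$ be the set of rational $\alpha\ge0$ with $\alpha_1=0$ and $|\alpha|\le n$, and let $\Delta_q=\Delta\cap q^{-1}\mathbb Z^d$. For $\alpha\in\Delta_q$ put
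$$t_q(\alpha)=\frac1q\log\inf\big\{\|Q\|_{q\varphi}:\ Q\in\mathcal P_{qn},\ Q=\zeta^{q\alpha}+\text{later monomials}\big\}.$$
From (8) and (10) we obtain
$$\int\log|\ell|\,d\beta=\Gamma-\sum_{\Delta_1}t_1+O(n^{d-1}\Lambda).\tag{11}$$
The same argument for the measures $\beta_q$ of (T4) gives, uniformly in $q$,
$$q^{-d}\int\log|\ell|\,d\beta_q=\Gamma_q-q^{1-d}\sum_{\Delta_q}t_q+O(n^{d-1}\Lambda).\tag{12}$$
The numbers $\Gamma$ and $\Gamma_q$ do not depend on $\ell$.

*Step 2: comparison of degrees.* We claim that $t_1(\alpha)\le t_q(\alpha)+C\Lambda$ for $\alpha\in\Delta_1$. Let $Q$ be as in the definition of $t_q(\alpha)$. Put $Q_0=Q$ and
$$Q_j=\big(Q_{j-1}/\zeta_j^{q\alpha_j}\big)\big|_{\zeta_j=0}\qquad(1\le j\le d).$$
By the choice of order, each quotient is a polynomial and $Q_d=1$.

Starting from $p_d=1$, we construct entire functions $p_j(\zeta_{j+1},\dots,\zeta_d)$ with
$$\int_{\mathbb C^{d-j}}|p_j|^2\,|Q_j|^{-2/q}\prod_{i>j}(1+|\zeta_i|^2)^{-1-1/d}\le C.$$
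Given $p_j$, extend it in the variable $\zeta_j$ by (T3), with $a=1+1/d$ and
$$2u=\frac2q\log\big|Q_{j-1}/\zeta_j^{q\alpha_j}\big|+a\sum_{i>j}\log(1+|\zeta_i|^2).$$
Multiplying the extension by $\zeta_j^{\alpha_j}$ gives $p_{j-1}$.

The Taylor series of $p_0$ is $\zeta^\alpha$ plus later monomials, and
$$\int_{\mathbb C^d}|p_0|^2e^{-2\varphi}(1+|z|^2)^{-d-1}dV\le C\|Q\|_{q\varphi}^{2/q}.$$
Since $\varphi=n\log|z|$ for $|z|\ge2$, finiteness of this integral forces every homogeneous component of $p_0$ of degree greater than $n$ to vanish. Now (8), with $\omega=1$, proves the claim.

Let $t(\alpha)$ be the infimum of $t_q(\alpha)$ over all $q$ with $\alpha\in\Delta_q$. The claim, applied to $qn$ and $q\varphi$, gives $t_q\le t_{qr}+C(\Lambda+\log q)/q$ for all $r$. Taking powers of polynomials shows that $t_{qr}\le t_r$ on $\Delta_r$. Hence
$$t\le t_q\le t+C\Lambda\quad\text{on }\Delta_q.\tag{13}$$

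*Step 3: comparison of sums.* Testing with $Q=\zeta^{q\alpha}$ gives $t\le Cn$. Cauchy's inequality on the unit polydisk in $\zeta$ gives $t\ge-Cn$. Multiplying powers of two competing polynomials shows that $t$ is convex with respect to rational combinations. Thus each sublevel set of $t$ consists of the rational points of its convex hull $S\subset[0,n]^{d-1}$.

For $d\ge2$, counting the grid cubes that meet $\partial S$ gives
$$q^{1-d}\,\#(S\cap q^{-1}\mathbb Z^{d-1})=|S|+O(n^{d-2}).$$
Integrating over the levels, which fill an interval of length $O(n)$, yields
$$q^{1-d}\sum_{\Delta_q}t=\sum_{\Delta_1}t+O(n^{d-1}).$$
For $d=1$ this is trivial. Combining it with (11)–(13), we see that $\sigma_q=\beta-q^{-d}\beta_q$ satisfies
$$\int\log|\theta\cdot z-w|\,d\sigma_q(z)=\Gamma-\Gamma_q+O(n^{d-1}\Lambda),\tag{14}$$
uniformly in $\theta$, $w$ and $q$.

*Step 4: smooth test functions.* For $r\ge0$, let $g(w)$ be $e^{\mathrm ir\operatorname{Re}w}$ times a fixed cutoff that equals $1$ for $|w|\le3$ and is supported in $|w|<4$. Then
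$$g(\theta\cdot z)=\frac1{2\pi}\int_{\mathbb C}\nabla^2g(w)\log|\theta\cdot z-w|\,dV(w),\qquad\int_{\mathbb C}\nabla^2g\,dV=0.$$
The constant in (14) therefore drops out, and the Fourier transform of $\sigma_q$ on $\mathbb R^{2d}$ satisfies $|\hat\sigma_q(\xi)|\le C(1+|\xi|)^2n^{d-1}\Lambda$. Fourier inversion gives $|\int\chi\,d\sigma_q|\le C\|\chi\|_{C^{2d+3}}n^{d-1}\Lambda$. Let $q\to\infty$ and apply (T4). $\square$

### 3.2 A local upper bound

One half of Lemma 2 holds for any space of holomorphic functions, with an error governed by the local oscillation of the weight.

**Lemma 3.** *Let $\Lambda\ge1$, and let $\beta$ be the Bergman measure of a finite-dimensional space of entire functions in $L^2(\mu)$. Suppose that on $|z|<9$ we have $\mu=\omega e^{-2\varphi}dV$, where (7) holds and $\varphi$ is psh with oscillation at most $\nu\le e^\Lambda$. Then, for smooth $\chi\ge0$ supported in $|z|<1$,*
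$$\int\chi\,d\beta\le\int\chi\,\mathrm{MA}(\varphi)+C\|\chi\|_{C^{2d+3}}(\nu+\Lambda)^{d-1}\Lambda .$$

**Proof.** Multiplying $\mu$ by a constant does not change $\beta$, so assume $0\le\varphi\le\nu$. Let $n=\lceil4(\nu+\Lambda)\rceil$. Define $\tilde\varphi=\max(\varphi,n\log|z|)$ for $|z|\le2$ and $\tilde\varphi=n\log|z|$ elsewhere. This weight satisfies the hypotheses of Lemma 2 with $C\Lambda$ in place of $\Lambda$.

The measure $\tilde\mu=\omega e^{-2\tilde\varphi}dV|_\Omega$ is at most $\mu$, equals $\mu$ on the unit ball, and has mass at most $Ce^\Lambda$. Let $\tilde\beta=\tilde\kappa\tilde\mu$ be the Bergman measure of $\mathcal P_n$ for $\tilde\mu$.

A unit vector $f$ of the given space satisfies $|f|\le Ce^{\nu+\Lambda/2}$ for $|z|\le8$. Its Taylor polynomial $p$ of degree $n$ therefore satisfies, on $\Omega$,
$$|f-p|\le C(3/8)^ne^{\nu+\Lambda/2}\le Ce^{-n/2-\Lambda/2}.$$
Thus $\|p\|_{L^2(\tilde\mu)}\le1+Ce^{-n/2}$. Maximizing over $f$ gives
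$$\kappa^{1/2}\le(1+Ce^{-n/2})\,\tilde\kappa^{1/2}+Ce^{-n/2-\Lambda/2}\quad\text{on }\Omega.$$
Since $\tilde\beta$ has mass $O(n^d)$, it follows that $\int\chi\,d\beta\le\int\chi\,d\tilde\beta+C\|\chi\|_\infty$. Lemma 2 finishes the proof. $\square$

### 3.3 Splitting at the shift region

We return to $U$. By Lemma 1 we may choose $n=\lceil Cm\rceil\ge2m$ so that $U\le n/4$ for $|z|\le9$. Put $\varphi=\max(U,n\log|z|)$ for $|z|\le2$ and $\varphi=n\log|z|$ elsewhere. Then $\varphi=U$ on the unit ball and $\varphi\ge U$ on $\Omega$. The total mass of $\mathrm{MA}(\varphi)$ is $n^d/d!$, so
$$\mathcal V\le Cm^d.\tag{15}$$

Let $\mu_0=e^{-2\varphi}dV|_\Omega$ and define
$$\delta(z)=\rho+\operatorname{dist}(z,\partial\mathcal D),\qquad\vartheta(z)=\frac{\operatorname{dist}(z,\mathcal D)}{\delta(z)},\qquad\mathcal N=\{z\in\mathbb C^d:\vartheta(z)\le1/4\}.$$
Here $\partial\mathcal D$ is the boundary in $\mathbb R^d$. The set $\mathcal N$ contains the $\rho/4$-neighborhood of $\mathcal D$ and lies in $|z|\le1/4$. On $B(z,\delta(z)/100)$, the function $\vartheta$ differs from $\vartheta(z)$ by at most $1/50$. At real points farther than $\rho$ from $\mathcal D$ we have $\vartheta>1/2$.

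Fix a smooth cutoff $0\le\chi_0\le1$ that equals $1$ for $|z|\le1/2$ and is supported in $|z|<3/4$. Since $\delta$ is $1$-Lipschitz, the Whitney construction gives balls $B_j=B(z_j,r_j)$ of bounded overlap, with $|z_j|\le3/4$ and $r_j=\delta(z_j)/100$. It also gives smooth $\psi_j\ge0$ supported in $B_j$, with $\sum\psi_j=\chi_0$ and $|\partial^\alpha\psi_j|\le C_\alpha r_j^{-|\alpha|}$. They have three further properties.

- **(W1)** Every $B_j$ meeting $\mathcal D$ lies in $\mathcal N$.
- **(W2)** Let $\chi_1$ be the sum of those $\psi_j$ for which $B_j$ meets $\mathcal N$. Then $1_{\mathcal N}\le\chi_1\le1$, and $\chi_1$ vanishes at real points farther than $\rho$ from $\mathcal D$. By Lemma 1(c), $\int\chi_1\mathrm{MA}(U)=\mathcal V$.
- **(W3)** The ball $B(z_j,9r_j)$ lies in the unit ball, and $U$ has oscillation at most $Cmr_j$ on it. Moreover $\sum_jr_j^{d-1}\le C\log(2+c/L)$.

The first two follow from the bounds on $\vartheta$. For (W3), if $L\le c$ the oscillation is at most $L+Ccr_j\le Ccr_j$. If $L>c$, then $r_j\ge\eta/100$ and we use $U\le Cm$. By (D2), each dyadic range of radii contributes $O(1)$ to the sum, and there are $O(\log(1/\rho))$ such ranges.

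**Lemma 4.** *Fix $b\ge1$. If $m$ is large and $L\ge\log m$, there are subspaces $\mathcal P_{\rm in},\mathcal P_{\rm out}\subset\mathcal P_n$ with*
$$\dim\mathcal P_{\rm in}\ge\mathcal V-C_b\mathcal E,\qquad\operatorname{codim}\mathcal P_{\rm out}\le\mathcal V+C_b\mathcal E,$$
*such that*
$$\int_{\Omega\setminus\mathcal N}|p|^2d\mu_0\le m^{-2b}\int|p|^2d\mu_0\quad(p\in\mathcal P_{\rm in}),$$
$$\int_{\mathcal N}|p|^2d\mu_0\le m^{-2b}\int|p|^2d\mu_0\quad(p\in\mathcal P_{\rm out}).$$

**Proof.** Constants may depend on $b$. Put $a=2b+d$ and $\Lambda=a\log m$. Let $\beta$ be the Bergman measure of $\mathcal P_n$ for $\omega\mu_0$, where $m^{-a}\le\omega\le m^a$.

Since $L\ge\log m$, we have $\Lambda\le Cmr_j$. Lemma 3, rescaled to $B_j$, therefore gives
$$\int\psi_j\,d\beta\le\int\psi_j\,\mathrm{MA}(U)+C(mr_j)^{d-1}\log m.\tag{16}$$
By (W3), these errors sum to $O(\mathcal E)$. So (W2) yields $\beta(\mathcal N)\le\mathcal V+C\mathcal E$.

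For the reverse bound, apply Lemma 2 to $\chi_0$ and subtract (16) for every $B_j\not\subset\mathcal N$. With (W1), this gives
$$\beta(\mathcal N)\ge\sum_{B_j\subset\mathcal N}\int\psi_j\,d\beta\ge\sum_{B_j\subset\mathcal N}\int\psi_j\,\mathrm{MA}(U)-C\mathcal E\ge\mathcal V-C\mathcal E.$$

Now choose an orthonormal basis $(e_i)$ of $\mathcal P_n$ in $L^2(\mu_0)$ that is also orthogonal on $\mathcal N$. Let $\gamma_i$ be the ratio of the mass of $|e_i|^2\mu_0$ on $\mathcal N$ to its mass on $\Omega\setminus\mathcal N$. Taking $\omega=s$ on $\mathcal N$ and $\omega=1$ elsewhere, we have shown that
$$\sum_i\frac{s\gamma_i}{1+s\gamma_i}=\beta(\mathcal N)=\mathcal V+O(\mathcal E)\qquad\text{for }s=m^{a}\text{ and for }s=m^{-a}.$$
The sum has $O(m^d)$ terms. The first choice of $s$ shows that at most $\mathcal V+C\mathcal E$ of the $\gamma_i$ exceed $m^{-2b}$. The second shows that at least $\mathcal V-C\mathcal E$ of them exceed $m^{2b}$.

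Let $\mathcal P_{\rm out}$ be spanned by the $e_i$ with $\gamma_i\le m^{-2b}$, and $\mathcal P_{\rm in}$ by those with $\gamma_i>m^{2b}$. $\square$

## 4. Error analysis

We now prove the rank formula and then apply it to inner products of images.

### 4.1 A formula for the $\epsilon$-rank

**Theorem 1.** *Let $\mathcal D\subset\mathbb R^d$ be the closure of a nonempty bounded open Lipschitz set, let $\mathcal K\subset\mathbb R^d$ be a convex body, and define $\Phi$ by (4) and (5). There is a constant $C=C(\mathcal D,\mathcal K)$ such that, for all $c\ge1$ and $L=\log(1/\epsilon)\ge1$,*
$$\big|H(c,\epsilon)-c^d\Phi(L/c)\big|\le C\,m^{d-1}\log m\,\log(2+c/L),\qquad m=c+\frac L{\log(2+L/c)}.$$
*If in addition $\epsilon\le c^{-1/2}$, the same estimate holds for $P(c,\epsilon)$.*

**Proof.** If $m$ is bounded, so are $c$ and $L$. Then $P$ and $H$ are bounded, by Taylor expansion of the kernel together with (3) and (2), and $\mathcal V$ is bounded by (15). We may therefore assume that $m$ is large. In that case (2) gives $H(c,m^d\epsilon')\le P(c,\epsilon')$ for every $\epsilon'>0$.

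Take $b$ from Lemma 5 below, with $s=d$. If $L\ge2b\log m$, then both $H(c,\epsilon)$ and $P(c,\epsilon)$ lie between $H(c,m^d\epsilon)$ and $P(c,m^{-d}\epsilon)$, and the lemma gives the result.

Suppose instead that $L<2b\log m$. Then $m\le2c$. Put $L_1=2b\log(2c)$, so that $L\le L_1\le c$ and the case just proved applies at $(c,L_1)$. Let $\mathcal V_0=(2\pi)^{-d}c^d|\mathcal D||\mathcal K|$. We claim that
$$|\mathcal V(c,L')-\mathcal V_0|\le CL'c^{d-1}\log(2+c/L')\qquad(1\le L'\le c).\tag{17}$$

Use the function $U$ and the partition belonging to $L'$. The measure $\mathrm{MA}(ch)$ is $(2\pi)^{-d}c^d|\mathcal K|$ times Lebesgue measure on $\mathbb R^d$, as one sees by smoothing $h$. So (W2) and (D2) give $\int\chi_1\mathrm{MA}(ch)=\mathcal V_0+O(L'c^{d-1})$. Integration by parts gives
$$\int\psi_j\big(\mathrm{MA}(U)-\mathrm{MA}(ch)\big)=\frac1{d!}\sum_{i=0}^{d-1}\int(U-ch)\,dd^c\psi_j\wedge(dd^cU)^i\wedge(dd^c(ch))^{d-1-i}.$$
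Since $0\le U-ch\le L'$, this is $O(L'(cr_j)^{d-1})$ by (T1) and (W3). Summing over the terms of $\chi_1$ proves (17).

It follows that $\mathcal V(c,L)$ and $\mathcal V(c,L_1)$ both equal $\mathcal V_0+O(\mathcal E)$. Monotonicity of $H$ and $P$ in $\epsilon$ now gives the upper bounds.

For the lower bounds, let $S=(2\pi)^{-d}T_c^*T_c$. It satisfies $0\le S\le1$ and $\operatorname{tr}S=\mathcal V_0$. For regions of finite perimeter, $\operatorname{tr}(S-S^2)=O(c^{d-1}\log c)$; see [22] and [7, (1.12)]. Each eigenvalue $\lambda\le1/2$ is at most $2\lambda(1-\lambda)$, so
$$H(c,\epsilon)\ge H(c,1)\ge\mathcal V_0-Cc^{d-1}\log c .$$
Finally, (2) gives $P(c,\epsilon)\ge H(c,1)-C\epsilon^2c^d$, which suffices when $\epsilon\le c^{-1/2}$. $\square$

The key lemma transfers the splitting of Lemma 4 from polynomials to bandlimited functions.

**Lemma 5.** *For each $s\ge1$ there is $b\ge1$ such that, if $m$ is large and $L\ge2b\log m$,*
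$$P(c,m^{-s}\epsilon)\le\mathcal V(c,L)+C_s\mathcal E,\qquad H(c,m^s\epsilon)\ge\mathcal V(c,L)-C_s\mathcal E.$$

**Proof.** We write $C_0$ for exponents that depend only on $d$, and take $b$ large compared with $s+C_0$. By Lemma 1(b), $U$ has bounded oscillation on balls of radius $m^{-2}$. Also $m^{-2}\le\rho/100$, because $\rho\ge\eta/m$.

*Upper bound.* Let $f(z)=\int_{\mathcal K}e^{-\mathrm icz\cdot k}d\sigma(k)$ and $M=\sup|f|e^{-U}$. Let $p$ be the Taylor polynomial of $f$ of degree $n$. Since $|f|\le Me^{n/4}$ for $|z|\le9$, we have $|f-p|\le CMe^{-m}$ on $\Omega$. Hence $\|p\|_{L^2(\mu_0)}\le CM$.

The condition $p\in\mathcal P_{\rm out}$ says that $\sigma$ annihilates a certain space $\mathcal G$ of polynomials in $k$, of dimension $N\le\mathcal V+C_b\mathcal E$. When it holds, the mean value inequality on balls of radius $m^{-2}$ centered in $\mathcal D$ gives $\sup_{\mathcal D}|f|\le m^{C_0-b}M$. By Lemma 1(d), it follows that
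$$\sup_{\mathcal D}|f|\le m^{C_0-b}\epsilon\|\sigma\|.$$
By the Hahn–Banach theorem, every $F_c(x,\cdot)$ with $x\in\mathcal D$ is within $m^{C_0-b}\epsilon$ of $\mathcal G$ in $C(\mathcal K)$. Since $N=O(m^d)$, (3) gives the first inequality.

*Lower bound.* Let $p\in\mathcal P_{\rm in}$ have unit norm in $L^2(\mu_0)$. Put $U'=(1-1/m)U$, which differs from $U$ by $O(1)$ on the unit ball, and let $\mu'=e^{-2U'}(1+|z|^2)^{-2}dV$.

The form $p\,\bar\partial\chi_0$ is supported in the unit ball and off $\mathcal N$. By (T2), there is $v$, linear in $p$, with $\bar\partial v=p\,\bar\partial\chi_0$ and $\int|v|^2d\mu'\le Cm^{-2b}$. The entire function $f_0=\chi_0p-v$ then satisfies
$$\int|f_0|^2d\mu'\le C,\qquad\int_{\mathbb C^d\setminus\mathcal N}|f_0|^2d\mu'\le Cm^{-2b},\qquad\int_{\mathcal N}|f_0|^2e^{-2U}dV\ge\frac14.\tag{18}$$
The mean value inequality gives
$$|f_0(z)|\le m^{C_0}(1+|z|^2)e^{U'(z)}.\tag{19}$$
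At real points farther than $\rho$ from $\mathcal D$, the ball of radius $m^{-2}$ misses $\mathcal N$, so (19) holds with an extra factor $m^{-b}$. At the remaining real points $e^{U'}\le e^{L/2}\le m^{-b}e^L$. Hence $|f_0(x)|\le m^{C_0-b}e^L(1+|x|^2)$ on all of $\mathbb R^d$.

By (19) and the Paley–Wiener–Schwartz theorem, $f_0$ is the Fourier transform of a distribution supported in $(1-1/m)c\mathcal K$. Let $\Psi$ be the Fourier transform of a fixed smooth probability density, supported in so small a ball about $0$ in $\mathcal K$ that $|\Psi(z)|\ge1/2$ for $|z|\le1$. Put $f(z)=f_0(z)\Psi(cz/m)$.

Since $\mathcal K$ is convex, the spectrum of $f$ lies in $c\mathcal K$. Since $1/m\le c/m\le1$,
$$\|f\|_{L^2(\mathbb R^d)}+\sup_{\mathbb R^d}|f|\le m^{C_0-b}e^L.\tag{20}$$
Thus $f=T_cg$ for some $g\in L^2(\mathcal K)$ with $\|g\|\le m^{C_0-b}e^L$.

By (18), $M=\sup|f|e^{-U}\ge1/C$. Lemma 1(d) and (20) then force $M=\sup_{\mathcal D}|f|$. Within distance $m^{-2}$ of $\mathcal D$ we have $|f|\le CM$. By Cauchy's estimate, $|f|\ge M/2$ on a ball of radius $m^{-2}/C$ about a point of $\mathcal D$. By (D1),
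$$\|T_cg\|_{L^2(\mathcal D)}\ge m^{-d}/C>m^s\epsilon\|g\|.$$
The map $p\mapsto g$ is therefore linear and injective, and the min–max principle gives $H(c,m^s\epsilon)\ge\dim\mathcal P_{\rm in}$. $\square$

**Remark 1 (Disks).** For the kernel of [1], with $2\pi W\ge1$, the theorem reads
$$H=(2\pi W)^2\,\Phi\Big(\frac L{2\pi W}\Big)+O(m\log^2m).$$
The remainder improves to $O(m\log m)$ when $L\ge W$. Since $m=O(W+L)$, this and (15) contain Theorem 1 of [1].

**Remark 2 (Tightness).** At most one logarithm can be removed from the uniform remainder $O(m^{d-1}\log^2m)$. For smooth regions and fixed $L$, the two-term formula [3, 4] states that
$$H(c,e^{-L})=\mathcal V_0+\big(I\log((2\pi)^de^{2L}-1)+o(1)\big)\,c^{d-1}\log c,$$
where $I>0$ depends on the regions. Since $((2\pi)^de^2-1)^2>(2\pi)^de^4-1$, the difference $2^dH(c,e^{-1})-H(2c,e^{-2})$ has exact order $c^{d-1}\log c$. The corresponding difference vanishes for any main term that is homogeneous of degree $d$ in $(c,L)$. So no such main term has a uniform remainder $o(m^{d-1}\log m)$.

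### 4.2 Induced error on the inner products

Take $d=2$ and let $\mathcal K$ be a disk centered at the origin. In rescaled variables, the inner product of two images at shift $x$ and rotation angle $\gamma$ is
$$\mathcal X(x,\gamma)=\int_{\mathcal K}F_c(x,k)\,\hat A(k)\,\overline{R_{-\gamma}\hat B(k)}\,dk,$$
where $R_\gamma$ denotes rotation. The analysis in [1] controls its error in mean square. From (1) and the Cauchy–Schwarz inequality, we obtain at every shift and angle
$$\Big|\mathcal X(x,\gamma)-\sum_{j=1}^{P(c,\epsilon)}Y_j(x)\,\mathcal X(x_j,\gamma)\Big|\le\epsilon\,\|\hat A\|_2\|\hat B\|_2 .$$
For $\epsilon\le\min(e^{-1},c^{-1/2})$, Theorem 1 gives $P=H+O(\mathcal E)$. Pointwise interpolation from actual shifts, with weights bounded by one, thus needs the same number of terms as the singular value decomposition, up to our remainder.

## 5. Extensions

### 5.1 Non-convex frequency regions

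The rank $H$ is symmetric in the two regions. Theorem 1 therefore also covers a convex shift region and a Lipschitz frequency region, such as an annular pass band, with the roles exchanged in (4). The statement for $P$ carries over as well. Indeed, (3) converts a pointwise approximation with nodes on one side into one with nodes on the other, and Lemma 5 absorbs the factor $N+1$.

### 5.2 Other weights

Rangan et al. suggest weighting the frequencies according to the power spectrum of the images. Suppose that $dx$ and $dk$ are multiplied by measurable weights between $m^{-a}$ and $m^a$, for a fixed $a$. Each singular value then changes by a factor of at most $m^a$. By Lemma 5 with $s=a+d$, the formula for $H$ holds with the same $\Phi$ whenever $m$ is large and $L\ge C_a\log m$.

## 6. Conclusion

For one convex region and one Lipschitz region in any dimension, we have determined the $\epsilon$-rank of the translation kernel with a uniform remainder $O(m^{d-1}\log^2m)$. For smooth regions this is within one logarithm of the best possible for a homogeneous main term. The function $\Phi$ is given by an extremal problem rather than in closed form, and we give no efficient algorithm for finding the nodes. The proof uses convexity to describe bandlimited functions by their growth, so the case of two non-convex regions is not covered.

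## References

1. A. Rangan, M. Spivak, J. Andén and A. Barnett, Factorization of the translation kernel for fast rigid image alignment, arXiv:1905.12317.
2. H. J. Landau, On Szegő's eigenvalue distribution theorem and non-Hermitian kernels, *J. Anal. Math.* 28 (1975).
3. H. J. Landau and H. Widom, Eigenvalue distribution of time and frequency limiting, *J. Math. Anal. Appl.* 77 (1980).
4. A. V. Sobolev, Wiener–Hopf operators in higher dimensions: the Widom conjecture for piece-wise smooth domains, *Integral Equations Operator Theory* 81 (2015).
5. A. Bonami and A. Karoui, Spectral decay of time and frequency limiting operator, *Appl. Comput. Harmon. Anal.* 42 (2017).
6. F. Marceca, J. L. Romero and M. Speckbacher, Eigenvalue estimates for Fourier concentration operators on two domains, *Arch. Ration. Mech. Anal.* 248 (2024).
7. A. Kulikov and M. Dam Larsen, Sharp estimates for eigenvalues of localization operators with applications to area laws, arXiv:2603.23832.
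8. R. Azimifard, K. Hughes, A. Israel and A. Mayeli, Plunge bounds for Fourier concentration on Minkowski regular domains, arXiv:2612.33822.
9. O. F. Bandtlow and S. Nivoche, New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces, arXiv:1906.00918.
10. R. Berman and S. Boucksom, Growth of balls of holomorphic sections and energy at equilibrium, *Invent. Math.* 181 (2010).
11. R. Berman, S. Boucksom and D. Witt Nyström, Fekete points and convergence towards equilibrium measures on complex manifolds, *Acta Math.* 207 (2011).
12. S. Finski, Small eigenvalues of Toeplitz operators, Lebesgue envelopes and Mabuchi geometry, arXiv:2502.01554.
13. T.-C. Dinh, X. Ma and V.-A. Nguyên, Equidistribution speed for Fekete points associated with an ample line bundle, *Ann. Sci. Éc. Norm. Supér.* 50 (2017).
14. B. Simon, Weak convergence of CD kernels and applications, *Duke Math. J.* 146 (2009).
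15. V. P. Zakharyuta, Transfinite diameter, Chebyshev constants, and capacity for compacta in $\mathbb C^n$, *Math. USSR Sb.* 25 (1975).
16. D. Witt Nyström, Transforming metrics on a line bundle to the Okounkov body, *Ann. Sci. Éc. Norm. Supér.* 47 (2014).
17. R. Berman, Bergman kernels and equilibrium measures for line bundles over projective manifolds, *Amer. J. Math.* 131 (2009).
18. S. A. Goreinov and E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, *Contemp. Math.* 280 (2001).
19. M. Klimek, *Pluripotential Theory*, Oxford University Press, 1991.
20. L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.
21. T. Ohsawa, On the extension of $L^2$ holomorphic functions II, *Publ. Res. Inst. Math. Sci.* 24 (1988).
22. D. Gioev, Szegő limit theorem for operators with discontinuous symbols and applications to entanglement entropy, *Int. Math. Res. Not.* (2006).
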